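\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\QAP}{\textbf{QAP}}
\newcommand{\DNN}{\textbf{DNN}}
\newcommand{\ADMM}{\textbf{ADMM}}
\newcommand{\PRSM}{\textbf{PRSM}}
\newcommand{\rPRSM}{\textbf{rPRSM}}
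\newcommand{\KKT}{\textbf{KKT}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\kvec}{vec}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\trace}{tr}

\begin{document}

\title{A Short Convergence Proof for the Restricted Dual\\
Peaceman-Rachford Splitting Method for \QAP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We give a direct proof of the convergence theorem of Graham, Hu, Im, Li and
Wolkowicz for the restricted dual Peaceman-Rachford splitting method, \rPRSM,
on the doubly nonnegative, \DNN, relaxation of the quadratic assignment
problem, \QAP. After a change of sign, the two halves of an iteration obey the
same recursion. One projection inequality then yields convergence of both the
primal and the dual iterates.
\end{abstract}

\section{Introduction}

We give a short proof that the \emph{restricted dual Peaceman-Rachford
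splitting method}, \rPRSM, converges to a primal-dual optimal solution of the
\emph{doubly nonnegative}, \DNN, relaxation of the \emph{quadratic assignment
problem}, \QAP. The method and the theorem are due to Graham et
al.~\cite[Theorem~3.2]{GHILW}.\footnote{The model, the algorithm and all
numbered references are those of the June 2020 version. The work later appeared
in revised form as~\cite{GHILWj}.}
Our proof uses no convergence result for any other algorithm.

The relaxation goes back to Zhao et al.~\cite{ZKRW}, who obtain a facially
reduced semidefinite program for the \QAP. Oliveira et al.~\cite{OWX} add
entrywise bounds and apply the \emph{alternating direction method of
multipliers}, \ADMM. Graham et al.\ start instead from the \emph{strictly
contractive Peaceman-Rachford splitting method}, \PRSM, of He et
al.~\cite{HLWY}. They show that certain entries of an optimal multiplier can be
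read off from the data, and they update only the remaining entries. A closely
related method for the minimum cut problem is given by Li et al.~\cite{LPSW}.
Burkowski et al.~\cite{BIW} apply \rPRSM{} to protein side-chain positioning,
and refer to~\cite{GHILW} for its convergence.

Since part of the multiplier is frozen, the analysis in~\cite{HLWY} does not
apply as it stands. The proof in~\cite{GHILW} introduces an auxiliary problem
and runs a semi-proximal \PRSM{} on it. It then invokes the convergence theory
in~\cite{GJH,LY}, transfers the optimality conditions back to the original
problem, and matches the two sequences of iterates by induction. The theory
invoked, which covers far more general problems, rests in turn on a variational
inequality in three blocks of variables and on comparisons of block quadratic
forms, see~\cite[Sections~2--3]{GJH}.

\subsection{Background}

Let $A,B\in\Sc^n$ be symmetric matrices, let $C\in\R^{n\times n}$, and let
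$\Pi$ be the set of permutation matrices of order $n$. The \QAP{} is
\[
\min_{X\in\Pi}\ \langle AXB-2C,X\rangle
=\min_{X\in\Pi}\ \langle L_Q,v_Xv_X^T\rangle,
\]
where
\[
v_X:=\begin{pmatrix}1\\ \kvec(X)\end{pmatrix},\qquad
L_Q:=\begin{bmatrix}0&-\kvec(C)^T\\-\kvec(C)&B\otimes A\end{bmatrix}.
\]
Matrices in $\Sc^{n^2+1}$ are indexed by $0,1,\ldots,n^2$, and we identify each
index $p\ge1$ with a position in $X$. The relaxation retains two features of
the lifted matrices $v_Xv_X^T$.
\begin{enumerate}
\item \emph{Facial reduction.} Their columns lie in
$\operatorname{span}\{v_X:X\in\Pi\}$, which is the range of the barycenter
$\hY:=\frac1{n!}\sum_{X\in\Pi}v_Xv_X^T$. The columns of the matrix $\hV$ are
an orthonormal basis of this subspace.\footnote{This is the definition
in~\cite[Section~1.1]{GHILW}. Equivalently, the subspace consists of all
$(t;\kvec(X))$ such that every row and column of $X$ sums to $t$, and so has
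dimension $(n-1)^2+1$. Indeed, if $(\tau;\kvec(G))$ is orthogonal to every
$v_X$, then comparing permutations that differ by a transposition gives
$G_{ij}+G_{11}=G_{i1}+G_{1j}$. Hence $G_{ij}=a_i+b_j$ and
$\tau=-\sum_i a_i-\sum_j b_j$ for some $a,b$, which is a combination of the
row and column equations.}
\item \emph{The gangster constraint}, written $\mathcal G_{\bar J}(Y)=u_0$.
It requires $Y_{00}=1$, and $Y_{pq}=0$ whenever $p,q$ are distinct positions in
a common row or column of $X$.
\end{enumerate}
With
\begin{align*}
\RR&:=\{R\in\Sc^{(n-1)^2+1}: R\succeq0,\ \trace(R)=n+1\},\\
\YY&:=\{Y\in\Sc^{n^2+1}:\mathcal G_{\bar J}(Y)=u_0,\ 0\le Y\le1\},
\end{align*}
the model solved in~\cite{GHILW} is
\begin{equation}\label{eq:main}
(\DNN)\qquad
\min\left\{\langle L_Q,Y\rangle:\ Y=\hV R\hV^T,\ R\in\RR,\ Y\in\YY\right\}.
\end{equation}

\subsubsection{Further Notation}

We use the trace inner product and its norm $\|\cdot\|$. For a nonempty closed
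convex set $K$, we write $\ri K$ for the relative interior and $\PP_K$ for the
projection. The normal cone at $u\in K$ is
$\NN_K(u):=\{z:\langle z,w-u\rangle\le0,\ \forall w\in K\}$, and it is empty
for $u\notin K$. Recall that
\begin{equation}\label{eq:proj}
u=\PP_K(a)\iff a-u\in\NN_K(u).
\end{equation}
Adding the resulting inequalities for two points $a,b$ gives
\begin{equation}\label{eq:firm}
\langle u,\,(a-b)-u\rangle\ge0,\qquad\text{where } u=\PP_K(a)-\PP_K(b).
\end{equation}
In particular, $\PP_K$ is continuous. The only other result that we quote is
the sum rule~\cite[Theorem~23.8, Corollary~23.8.1]{Rock}: if $K'$ is a
polyhedron that meets $\ri K$, then
\begin{equation}\label{eq:sum}
\NN_{K\cap K'}(u)=\NN_K(u)+\NN_{K'}(u),\qquad\forall u\in K\cap K'.
\end{equation}

\subsection{Contributions and Outline}

In Section~\ref{sec:model} we show that there is an optimal multiplier with the
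prescribed entries. The ideas in that section are from~\cite{ZKRW,GHILW}, and
we include full proofs. Our contribution is the convergence argument in
Section~\ref{sec:alg}. We interlace the two primal sequences and alternate the
sign of the dual error, so that only one half-step has to be analyzed. Descent
follows from~\eqref{eq:firm} and a difference of squares. The restriction on
the multiplier needs no separate treatment: it changes the scalar $1-\gamma$
into a positive definite operator.

\section{The \DNN{} Relaxation}\label{sec:model}

The map $R\mapsto\hV R\hV^T$ is a linear isometry. Thus~\eqref{eq:main} amounts
to minimizing $\langle L_Q,\cdot\rangle$ over $\CC\cap\YY$, where
$\CC:=\hV\RR\hV^T$ is compact and convex.

\subsection{Redundant Constraints}

We call $(0,p),(p,0),(p,p)$, for $p=1,\ldots,n^2$, the \emph{arrow positions}.
Define
\[
\ZZ_0:=\{Z\in\Sc^{n^2+1}: Z\text{ vanishes in the arrow positions}\},\qquad
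\ZZ_A:=-L_Q+\ZZ_0.
\]
Let $\YY_A:=\YY+\ZZ_0^\perp$. This is the polyhedron obtained from $\YY$ by
dropping the bounds in the arrow positions. These bounds are redundant
in~\eqref{eq:main}, cf.~\cite[Lemma~3.1]{ZKRW} and~\cite[Theorem~2.1]{BIW}.

\begin{lemma}\label{lem:arrow}
We have $\CC\cap\YY_A=\CC\cap\YY$ and $\hY\in(\ri\CC)\cap\YY$.
\end{lemma}
\begin{proof}
Let $Y\in\CC\cap\YY_A$ and $p\ge1$. Let $S$ be the set of positions in the row
of $X$ that contains $p$. The equation $v_0=\sum_{q\in S}v_q$ holds for every
$v=v_X$, $X\in\Pi$, and hence for column $p$ of $Y$. By the gangster
constraint it reads $Y_{0p}=Y_{pp}$. Since $Y\succeq0$, we get
$Y_{0p}^2\le Y_{00}Y_{pp}=Y_{0p}$. So $Y_{0p}=Y_{pp}\in[0,1]$, and $Y\in\YY$.

Each $v_Xv_X^T$ lies in $\YY$ and has trace $n+1$, so the same holds for $\hY$.
As $\hY\succeq0$ and $\range(\hY)=\range(\hV)$, we have
$\hY=\hV\widehat R\hV^T$ with $\widehat R\succ0$ of trace $n+1$. Thus
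$\hY\in\ri\CC$.
\end{proof}

\subsection{Optimality Conditions}

We call $(Y^*,Z^*)$ a \emph{Karush-Kuhn-Tucker}, \KKT, \emph{pair} if
\begin{equation}\label{eq:kkt}
Z^*\in\NN_\CC(Y^*),\qquad -(L_Q+Z^*)\in\NN_\YY(Y^*).
\end{equation}
With $R^*:=\hV^TY^*\hV$, this says that $(R^*,Y^*)$ is feasible
for~\eqref{eq:main} and minimizes the Lagrangian
$\langle L_Q,Y\rangle+\langle Z^*,Y-\hV R\hV^T\rangle$ over $\RR\times\YY$. By
weak duality, $(R^*,Y^*)$ is then primal optimal and $Z^*$ is dual optimal. For
any $\beta>0$, \eqref{eq:proj} shows that~\eqref{eq:kkt} is equivalent to
\begin{equation}\label{eq:fixed}
Y^*=\PP_\CC\Big(Y^*+\tfrac1\beta Z^*\Big),\qquad
Y^*=\PP_\YY\Big(Y^*-\tfrac1\beta(L_Q+Z^*)\Big).
\end{equation}

\begin{prop}[{cf.~\cite[Theorem~2.11]{GHILW}}]\label{prop:mult}
There is a \KKT{} pair $(Y^*,Z^*)$ with $Z^*\in\ZZ_A$.
\end{prop}
\begin{proof}
Let $Y^*$ minimize $\langle L_Q,\cdot\rangle$ over the nonempty compact set
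$\CC\cap\YY$. By Lemma~\ref{lem:arrow} and~\eqref{eq:sum},
\[
-L_Q\in\NN_{\CC\cap\YY_A}(Y^*)=\NN_\CC(Y^*)+\NN_{\YY_A}(Y^*).
\]
Hence some $Z^*\in\NN_\CC(Y^*)$ satisfies $-(L_Q+Z^*)\in\NN_{\YY_A}(Y^*)$. The
last cone is contained in $\NN_\YY(Y^*)$ because $\YY\subseteq\YY_A$, and in
$\ZZ_0$ because $Y^*+\ZZ_0^\perp\subseteq\YY_A$.
\end{proof}

\section{The \rPRSM{} Algorithm}\label{sec:alg}

We now recall the method and prove that it converges.

\subsection{Outline of \rPRSM}

Write $P:=\PP_{\ZZ_0}$ for the orthogonal projection that sets the arrow
entries to zero, and let
\[
\LL_A(R,Y,Z):=\langle L_Q,Y\rangle+\langle Z,Y-\hV R\hV^T\rangle
+\frac\beta2\|Y-\hV R\hV^T\|^2
\]
be the augmented Lagrangian.

\begin{algorithm}[h!]
\caption{\rPRSM{} for \eqref{eq:main}, from \cite{GHILW}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\gamma\in(0,1)$; $\beta>0$; $Y^0\in\Sc^{n^2+1}$;
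$Z^0\in\ZZ_A$
\FOR{$k=0,1,2,\ldots$}
\STATE $R^{k+1}=\argmin_{R\in\RR}\LL_A(R,Y^k,Z^k)$
\STATE $Z^{k+\frac12}=Z^k+\gamma\beta\,P(Y^k-\hV R^{k+1}\hV^T)$
\STATE $Y^{k+1}=\argmin_{Y\in\YY}\LL_A(R^{k+1},Y,Z^{k+\frac12})$
\STATE $Z^{k+1}=Z^{k+\frac12}+\gamma\beta\,P(Y^{k+1}-\hV R^{k+1}\hV^T)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All the dual iterates lie in $\ZZ_A$. Put $W^k:=\hV R^k\hV^T$. Completing the
square shows that the two subproblems are projections:
\begin{equation}\label{eq:updates}
W^{k+1}=\PP_\CC\Big(Y^k+\tfrac1\beta Z^k\Big),\qquad
Y^{k+1}=\PP_\YY\Big(W^{k+1}-\tfrac1\beta(L_Q+Z^{k+\frac12})\Big).
\end{equation}

\subsection{Convergence of \rPRSM}

\begin{theorem}[{\cite[Theorem~3.2]{GHILW}}]\label{thm:main}
For every initialization of Algorithm~\ref{alg}, the iterates $(R^k,Y^k)$
converge to an optimal solution of~\eqref{eq:main}, and the multipliers $Z^k$
converge to an optimal dual solution that lies in $\ZZ_A$.
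\end{theorem}

\begin{proof}
Fix any \KKT{} pair $(Y^*,Z^*)$ with $Z^*\in\ZZ_A$. One exists by
Proposition~\ref{prop:mult}.

\medskip\noindent\textbf{Step 1: one recursion for both half-steps.}
List the primal iterates in the order in which they are computed,
$(U_0,U_1,U_2,U_3,\ldots):=(Y^0,W^1,Y^1,W^2,\ldots)$, and define the errors
\[
u_j:=U_j-Y^*,\qquad
d_j:=\frac{(-1)^j}{\beta}\big(Z^{j/2}-Z^*\big)\in\ZZ_0.
\]
Compare the projection in~\eqref{eq:updates} that produces $U_{j+1}$ with the
projection onto the same set in~\eqref{eq:fixed}. For either parity of $j$,
the arguments differ by $u_j+d_j$ and the values differ by $u_{j+1}$.
Hence~\eqref{eq:firm} and the dual updates give, respectively,
\begin{equation}\label{eq:half}
\langle u_{j+1},\,u_j+d_j-u_{j+1}\rangle\ge0,\qquad
d_j+d_{j+1}=\gamma P(u_{j+1}-u_j),\qquad\forall j\ge0.
\end{equation}

\medskip\noindent\textbf{Step 2: descent.}
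Let $M:=I-\gamma P$ and
$\|u\|_M^2:=\langle u,Mu\rangle\ge(1-\gamma)\|u\|^2$. Set
\[
s_j:=d_j+\gamma Pu_j\in\ZZ_0,\qquad
\Phi_j:=\|u_j\|_M^2+\frac1{2\gamma}\|s_j\|^2.
\]
The equation in~\eqref{eq:half} becomes
\begin{equation}\label{eq:reflect}
s_j+s_{j+1}=2\gamma Pu_{j+1},
\end{equation}
and so $u_j+d_j-u_{j+1}=M(u_j-u_{j+1})+\frac12(s_j-s_{j+1})$. We substitute
this into the inequality in~\eqref{eq:half}, and use $s_j-s_{j+1}\in\ZZ_0$ and
then~\eqref{eq:reflect}:
\begin{align*}
0&\le2\langle u_{j+1},M(u_j-u_{j+1})\rangle
   +\langle Pu_{j+1},s_j-s_{j+1}\rangle\\
 &=\|u_j\|_M^2-\|u_{j+1}\|_M^2-\|u_j-u_{j+1}\|_M^2
   +\frac1{2\gamma}\big(\|s_j\|^2-\|s_{j+1}\|^2\big).
\end{align*}
That is,
\begin{equation}\label{eq:descent}
\Phi_{j+1}+\|U_{j+1}-U_j\|_M^2\le\Phi_j.
\end{equation}

\medskip\noindent\textbf{Step 3: the limit.}
By~\eqref{eq:descent}, the sequences $u_j$ and $s_j$ are bounded, and hence so
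is $d_j$. Summing~\eqref{eq:descent} gives $U_{j+1}-U_j\to0$, and so also
$Z^{k+\frac12}-Z^k\to0$. Choose a subsequence along which
$(Y^k,Z^k)\to(Y^\infty,Z^\infty)$. Along it, $W^{k+1}$ and $Y^{k+1}$ tend to
$Y^\infty$, and $Z^{k+\frac12}$ tends to $Z^\infty\in\ZZ_A$. Passing to the
limit in~\eqref{eq:updates} shows that $(Y^\infty,Z^\infty)$
satisfies~\eqref{eq:fixed}, i.e., it is a \KKT{} pair.

We may therefore take $(Y^*,Z^*)=(Y^\infty,Z^\infty)$ in Steps~1 and~2. Then
$\Phi_j$ is nonincreasing and tends to zero along a subsequence, so
$\Phi_j\to0$. Thus $u_j$, $s_j$ and $d_j$ all tend to zero. This gives
$Y^k\to Y^*$, $Z^k\to Z^*$ and $R^k=\hV^TW^k\hV\to\hV^TY^*\hV=R^*$.
\end{proof}

\begin{remark}[origin of the ingredients]
If $P$ is replaced by the identity, then $\beta\Phi_{2k}$ is the squared
weighted distance used by He et al.~\cite{HLWY}, written as a sum of two
squares; see also~\cite[(2.9)]{GJH}. Those papers estimate its decrease over a
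full iteration. The saving here comes from observing that the same expression
decreases at each half-step, with or without $P$.
Equation~\eqref{eq:reflect} is a reflection, as in the classical analysis of
Lions and Mercier~\cite{LM}. Step~3 is the standard argument for Fej\'er
monotone sequences, see e.g.,~\cite[Chapter~5]{BC}.
\end{remark}

\begin{remark}[bounds in the arrow positions]
The reduction in~\cite[(3.4)]{GHILW} takes the arrow entries of $Y^{k+1}$ equal
to those of $W^{k+1}$. This agrees with Algorithm~\ref{alg} only when the
latter lie in $[0,1]$, which membership in $\CC$ does not ensure. For example,
if $X\ne X'$ are permutation matrices and $v=2v_X-v_{X'}$, then
$(n+1)vv^T/\|v\|^2\in\CC$ has a negative entry in row $0$. Our proof uses the
exact projection onto $\YY$ and needs no such identity.

The proof also covers the variant in which these entries are copied without
truncation. Indeed, Steps~1--3 use only that the two sets are closed and convex
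and that a \KKT{} pair with $Z^*\in\ZZ_A$ exists. By the proof of
Proposition~\ref{prop:mult}, this remains true when $\YY$ is replaced
throughout by any closed convex set $\YY'$ with
$\CC\cap\YY\subseteq\YY'\subseteq\YY_A$. The variant is the case $\YY'=\YY_A$.
Smaller choices of $\YY'$ add redundant constraints to the $Y$-subproblem.
\end{remark}

\section{Conclusion}

We have proved convergence of the primal and dual iterates of \rPRSM{} for all
$\beta>0$, all $\gamma\in(0,1)$, and all starting points with $Z^0\in\ZZ_A$.
The structure of the \QAP{} is used only to find one optimal multiplier in
$\ZZ_A$. The rest follows from the half-step inequality~\eqref{eq:descent},
with no auxiliary iteration and no proximal terms.

\end{document}
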